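# A self-adaptive splitting method for strongly pseudomonotone inclusions and its optimality at high accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inclusion $0\in f(x)+Bx$ in a real Hilbert space. The mapping $f$ is $\sigma$-strongly pseudomonotone (not necessarily monotone) and $L$-Lipschitz continuous on the whole space, and $B$ is an arbitrary maximal monotone operator. The sum may violate the Minty condition, and Tseng's method may fail for every constant step size. Our first algorithm adapts a scalar weight on $f$ so that the weighted residual decreases Q-linearly. Our second algorithm selects the initial weight by bisection. Given $\sigma$, $L$ and the resolvents of $B$ with arbitrary parameters, it reaches residual $\varepsilon$ after $O\big(\kappa[\ln(R/\varepsilon)+\kappa^2\ln^2(2\kappa)]^2\big)$ evaluations, where $\kappa=L/\sigma$ and $R$ bounds $f$ and $B$ at the starting point. Conversely, when $\kappa$ exceeds an absolute constant and $R/\varepsilon$ exceeds a fixed power of $\kappa$, every deterministic method in $\ell_2$ needs $\Omega(\kappa\ln^2(R/\varepsilon))$ evaluations, even for constant $B$. The deterministic complexity at high accuracy is therefore of exact order $\kappa\ln^2(R/\varepsilon)$, and no linear rate holds uniformly over this class.

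**Keywords:** Strongly pseudomonotone; Maximal monotone; Forward–backward algorithm; Variational inequality; Oracle complexity

## 1 Introduction

Let $H$ be a real Hilbert space, let $f:H\to H$, and let $B:H\rightrightarrows H$ be maximal monotone. We seek $x^*\in H$ with

$$0\in f(x^*)+Bx^*. \tag{1.1}$$

If $B$ is the normal cone $N_C$ of a closed convex set, then (1.1) is the variational inequality $VI(C,f)$. Other choices of $B$ give mixed variational inequalities, Tikhonov and proximal subproblems, and the multiplier equation $f(x)+\eta c'(x)=0$ of a convex constraint $c(x)\le0$ [12, Lemma 2.4]. We call $x$ an *$\varepsilon$-solution* if

$$\operatorname{res}(x):=\operatorname{dist}(0,f(x)+Bx)\le\varepsilon .$$

A standard tool for (1.1) is Tseng's method [16]. With $J_\mu=(I+\mu B)^{-1}$, it reads

$$y^k=J_\mu\big(x^k-\mu f(x^k)\big),\qquad x^{k+1}=y^k-\mu\big(f(y^k)-f(x^k)\big). \tag{1.2}$$

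If $f$ is $\sigma$-strongly monotone and $L$-Lipschitz continuous, it needs $O(\kappa\ln(1/\varepsilon))$ steps, where $\kappa=L/\sigma$. For $B=N_C$, linear convergence survives under strong pseudomonotonicity. Khanh and Vuong [9] proved this for the projection method. Ma and Wang [12] proved it for a self-adaptive variant of (1.2).

These results do not carry over to other operators $B$, because adding even a multiple of the identity can destroy pseudomonotonicity [15]. General methods for nonmonotone problems usually impose a condition on the sum, such as monotonicity [11], the Minty condition [3], or a weak Minty condition with parameter below $1/L$ [2, 7]. Example 5.1 shows that all three can fail when $f$ is strongly pseudomonotone. Two questions arise.

**Question 1** *Can (1.1) be solved efficiently for every maximal monotone $B$ when $f$ is only strongly pseudomonotone and Lipschitz continuous?*

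**Question 2** *Can the linear rate be kept? If not, what is the best rate?*

We answer both under condition C1 of [12], which asks for these two properties of $f$ on all of $H$. Our first algorithm has the form

$$x^{k+1}=\Big(I+\frac{\lambda}{\tau_k}A\Big)^{-1}\big(x^k-\lambda f(x^k)\big),\qquad \tau_{k+1}=\gamma\big(f(x^{k+1}),x^{k+1}-x^k\big)\,\tau_k . \tag{1.3}$$

Here $A$ is a Yosida approximation of $B$, and $\gamma$ is an explicit function. The weights make $\tau_kf(x^k)$ behave like a strongly monotone mapping between consecutive iterates. As a result, $\tau_kf(x^k)+Ax^k$ tends to zero linearly.

To solve (1.1), the final weight must be $1$. The second algorithm achieves this by bisection on $\tau_0$, combined with a local correction. If $R$ bounds $f$ and $B$ at the starting point, it finds an $\varepsilon$-solution after

$$O\Big(\kappa\big[\ln(R/\varepsilon)+\kappa^2\ln^2(2\kappa)\big]^2\Big)$$

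evaluations of $f$ and of resolvents (Theorem 4.1).

For $\kappa$ above an absolute constant and small $\varepsilon$, every deterministic method needs $\Omega(\kappa\ln^2(R/\varepsilon))$ evaluations in $\ell_2$, and $\Omega(\ln^2(R/\varepsilon))$ already in $\mathbb R^3$ (Theorem 5.1). At high accuracy, passing from strong monotonicity to strong pseudomonotonicity therefore costs exactly one more factor $\ln(R/\varepsilon)$. We know of no earlier bound for this class that is polylogarithmic in $1/\varepsilon$.

Several ingredients have precedents. Lemma 2.4(b) is a finite-difference form of the Jacobian criteria for pseudomonotonicity [6]. The weight rule is modelled on convexification by an increasing transformation [4], although $f$ need not be a gradient. Searching over weights goes back to Negishi [13], and bisection along a parametric family is used for rank-one games in [1]. The lower bound combines the resisting oracle of [14] with the idea of nested searches behind the $\log^2$ bound for Tarski fixed points [8].

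Section 2 contains the preliminary estimates. Sections 3 and 4 analyze the two algorithms. Section 5 gives the example and the lower bound.

## 2 Preliminaries

**Definition 2.1** A mapping $f:H\to H$ is *$\sigma$-strongly pseudomonotone*, where $\sigma>0$, if

$$\langle f(x),y-x\rangle\ge0\ \Longrightarrow\ \langle f(y),y-x\rangle\ge\sigma\|y-x\|^2\qquad\forall x,y\in H .$$

We work under the following conditions.

**C1:** $f:H\to H$ is $\sigma$-strongly pseudomonotone and $L$-Lipschitz continuous, and $\kappa=L/\sigma\ge1$.

**C2:** $B$ is maximal monotone, and $J_s=(I+sB)^{-1}$ can be evaluated for every $s>0$.

**C3:** The starting point satisfies $\|f(x^{\rm in})\|\le R$ and $\operatorname{dist}(0,Bx^{\rm in})\le R$, and $0<\varepsilon\le R$.

Dividing $f$, $B$, $R$ and $\varepsilon$ by $\sigma$, **we assume $\sigma=1$ and $L=\kappa$ until the end of Sect. 4.** All constants hidden in $O(\cdot)$ are absolute.

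**Lemma 2.1** ([5, Chap. 23]) *The mappings $J_s$ and $I-J_s$ are nonexpansive. For $\eta>0$, the Yosida approximation $A=(I-J_\eta)/\eta$ is maximal monotone and $1/\eta$-Lipschitz continuous. It satisfies $Ax\in B(J_\eta x)$, and $A(p+\eta b)=b$ whenever $b\in Bp$. Moreover,*

$$(I+sA)^{-1}=\frac{\eta I+sJ_{s+\eta}}{s+\eta}.$$

**Lemma 2.2** ([10]) *A variational inequality on a nonempty closed convex subset of $H$, with a continuous strongly pseudomonotone mapping, has a unique solution.*

In particular, $f$ has a unique zero $\hat x$, and C1 gives

$$\langle f(x),x-\hat x\rangle\ge\|x-\hat x\|^2,\qquad \|x-\hat x\|\le\|f(x)\|\le\kappa\|x-\hat x\|. \tag{2.1}$$

The next lemma is a local form of the usual estimate for Tseng's method; compare [12, Theorem 3.3].

**Lemma 2.3** *On a real Hilbert space, let $G$ be $L'$-Lipschitz continuous, let $\mathcal B$ be maximal monotone, and let $0\in G(z^*)+\mathcal Bz^*$. Suppose that $0<c\le L'$ and*

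$$\langle G(y)-G(z^*),y-z^*\rangle\ge c\|y-z^*\|^2\quad\text{whenever }\|y-z^*\|\le\tfrac32\|z^0-z^*\|.$$

*With $\mu=1/(2L')$, define*

$$y^j=(I+\mu\mathcal B)^{-1}\big(z^j-\mu G(z^j)\big),\quad z^{j+1}=y^j-\mu\big(G(y^j)-G(z^j)\big),\quad v^j=\frac{z^j-z^{j+1}}{\mu}. \tag{2.2}$$

*Then $v^j\in G(y^j)+\mathcal By^j$, and*

$$\|y^j-z^*\|\le\tfrac32\|z^j-z^*\|,\qquad \|z^{j+1}-z^*\|^2\le\Big(1-\frac{c}{3L'}\Big)\|z^j-z^*\|^2 .$$

*Proof* The inclusion follows from (2.2), and the first inequality from the nonexpansiveness of the resolvent. By induction, $y^j$ lies in the stated ball. Hence

$$\begin{aligned}\|z^j-z^*\|^2-\|z^{j+1}-z^*\|^2&=\|z^j-y^j\|^2-\|z^{j+1}-y^j\|^2+2\mu\langle v^j,y^j-z^*\rangle\\&\ge\frac34\|z^j-y^j\|^2+\frac c{L'}\|y^j-z^*\|^2\ge\frac{c}{3L'}\|z^j-z^*\|^2 .\qquad\square\end{aligned}$$

Strong pseudomonotonicity will be used through three inequalities.

**Lemma 2.4** *Let $x,y\in H$, and put $d=y-x$, $u=f(y)$, $\alpha=\langle f(x),d\rangle$ and $\beta=\langle u,d\rangle$.*

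(a) *If $|\beta|\le\frac12\|d\|^2$, then $\beta-\alpha\ge\frac12\|d\|^2$.*

(b) *If $u\ne0$, then $\beta-\alpha\ge\|d\|^2-3\kappa\|d\|\,|\beta|/\|u\|$.*

(c) *If $\beta\le0$, then $\beta/(7\kappa)-\alpha\ge\frac12\|d\|^2$.*

*Proof* Assume $d\ne0$. If $\beta\le0$, then C1 gives $\alpha\le-\|d\|^2$. This proves (a) for $\beta\le0$. Since $\beta-\alpha\ge-\kappa\|d\|^2$, it also proves (c):

$$\frac{\beta}{7\kappa}-\alpha=\frac{\beta-\alpha}{7\kappa}-\Big(1-\frac1{7\kappa}\Big)\alpha\ge\frac57\|d\|^2 .$$

If $0<\beta\le\frac12\|d\|^2$, then C1 forces $\alpha<0$. Thus $\langle f(x+sd),d\rangle=0$ for some $s\in(0,1)$. Applying C1 at $x+sd$ gives $\beta\ge(1-s)\|d\|^2$ and $-\alpha\ge s\|d\|^2$. This completes (a).

For (b), write $d=h+au/\|u\|$, where $h\perp u$ and $a=\beta/\|u\|$. By C1, $\langle u-f(y-h),h\rangle\ge\|h\|^2$. Since $\|y-h-x\|=|a|\le\|d\|$,

$$\begin{aligned}\beta-\alpha&=\langle u-f(y-h),h\rangle+\langle f(y-h)-f(x),h\rangle+\langle u-f(x),d-h\rangle\\&\ge\|d\|^2-a^2-2\kappa|a|\|d\|\ge\|d\|^2-3\kappa|a|\|d\|.\qquad\square\end{aligned}$$

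We also use the following elementary inequality, valid for nonzero vectors in any normed space:

$$\max\{\|a\|,\|b\|\}\,\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le2\|a-b\|. \tag{2.3}$$

It remains true for zero vectors if $0/\|0\|$ is read as $0$.

## 3 Convergence of the self-adaptive forward–backward algorithm

Put

$$\Lambda=7\kappa,\qquad\lambda=\frac1{32\kappa^2},\qquad\eta=\frac1{(16\kappa)^3},\qquad A=\frac{I-J_\eta}{\eta}.$$

On $H\times H$, consider the norm $m(u,d)=\max\{\|u\|,\|d\|/2\}$. Writing $m=m(u,d)$, define

$$\omega(u,d)=\operatorname{median}\Big\{-\frac{3\kappa\|d\|}m,\ \frac{5\kappa^2\langle u,d\rangle}{m^2},\ \frac{3\kappa\|d\|}m\Big\},\qquad\gamma(u,d)=\max\Big\{1+\omega(u,d),\frac1\Lambda\Big\},$$

with $\omega(0,0)=0$. Since $|\omega|\le6\kappa$, we have $1/\Lambda\le\gamma\le\Lambda$.

---

**Algorithm 1** Self-adaptive forward–backward algorithm

**Initialization:** Take $x^0\in H$ and $\tau_0>0$. Put $k=0$.

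**Iterative Steps:**

**Step 1.** With $s_k=\lambda/\tau_k$, compute
$$x^{k+1}=(I+s_kA)^{-1}\big(x^k-\lambda f(x^k)\big),\qquad d^k=x^{k+1}-x^k.$$

**Step 2.** Compute $\tau_{k+1}=\gamma\big(f(x^{k+1}),d^k\big)\,\tau_k$.

**Step 3.** Increase $k$ by one and repeat from Step 1.

---

By Lemma 2.1, an iteration needs one new value of $f$ and one resolvent of $B$. The purpose of $\gamma$ is explained by the following lemma.

**Lemma 3.1** *Let $x,y\in H$, $d=y-x$ and $e=\gamma(f(y),d)f(y)-f(x)$. Then*

$$\langle e,d\rangle\ge\tfrac12\|d\|^2,\qquad\|e\|\le4\kappa\|d\|. \tag{3.1}$$

*Moreover, for all $u,d,\tilde u,\tilde d\in H$,*

$$\max\{m(u,d),m(\tilde u,\tilde d)\}\,\Big|\ln\frac{\gamma(u,d)}{\gamma(\tilde u,\tilde d)}\Big|\le\Lambda^3\,m(u-\tilde u,d-\tilde d). \tag{3.2}$$

*Proof* We use the notation of Lemma 2.4. From $|\gamma-1|\,\|u\|\le|\omega|\,\|u\|\le3\kappa\|d\|$ we obtain the bound on $\|e\|$. Next,

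$$\langle e,d\rangle=\beta-\alpha+(\gamma-1)\beta,\qquad(\gamma-1)\beta\ge0 .$$

If $\|u\|\le\|d\|/2$, apply Lemma 2.4(a). If $\gamma=1/\Lambda$, then $\beta<0$, and Lemma 2.4(c) applies. In the remaining case $m=\|u\|>0$ and $\gamma-1=\omega$. With $a=|\beta|/\|u\|$,

$$\omega\beta=\min\{3\kappa a\|d\|,\,5\kappa^2a^2\}\ge3\kappa a\|d\|-\tfrac12\|d\|^2,$$

so Lemma 2.4(b) gives (3.1).

The function $\omega$ is unchanged when $(u,d)$ is divided by $m(u,d)$. On the unit ball of the norm $m$, the functions $3\kappa\|d\|$ and $5\kappa^2\langle u,d\rangle$ are $20\kappa^2$-Lipschitz continuous, and taking the median preserves this constant. Also, $\ln\gamma$ is a $\Lambda$-Lipschitz function of $\omega$. Thus (2.3) gives (3.2), because $40\kappa^2\Lambda\le\Lambda^3$. $\square$

**Theorem 3.1** *Under C1 and C2, the weighted residuals $r^k=\tau_kf(x^k)+Ax^k$ of Algorithm 1 satisfy*

$$\|r^{k+1}\|\le\sqrt{1-\lambda/2}\;\frac{\|d^k\|}{s_k}\le\sqrt{1-\lambda/2}\;\|r^k\|. \tag{3.3}$$

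*Proof* We have $x^k=(I+s_kA)^{-1}(x^k+s_kAx^k)$. Comparing this with Step 1 gives $\|d^k\|\le s_k\|r^k\|$. Step 1 also gives

$$s_kAx^{k+1}=-d^k-\lambda f(x^k). \tag{3.4}$$

Hence $s_kr^{k+1}=\lambda e-d^k$, where $e$ is the vector of Lemma 3.1 for $(x,y)=(x^k,x^{k+1})$. By (3.1),

$$s_k^2\|r^{k+1}\|^2\le(1-\lambda+16\kappa^2\lambda^2)\|d^k\|^2=(1-\lambda/2)\|d^k\|^2 .\qquad\square$$

For the bisection we need to know how a run depends on $\tau_0$. The function $\gamma$ is discontinuous at $(0,0)$, so differences of weights must be measured with a suitable scale factor.

**Lemma 3.2** *Let $(x^k,\tau_k)$ and $(\tilde x^k,\tilde\tau_k)$ be two runs of Algorithm 1 with $x^0=\tilde x^0$. Put*

$$\ell_k=|\ln(\tau_k/\tilde\tau_k)|,\qquad M_k=\max\big\{m(f(x^{k+1}),d^k),\ m(f(\tilde x^{k+1}),\tilde d^k)\big\}.$$

*Then, for $k\ge1$,*

$$\|f(x^k)\|\le\Lambda^{2k}M_0,\qquad\|x^k-\tilde x^k\|+\|f(x^k)\|\,\ell_k\le\Lambda^{6k}M_0\,\ell_0 .$$

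*Proof* By (3.3), $\|d^{k+1}\|\le(s_{k+1}/s_k)\|d^k\|\le\Lambda\|d^k\|$. Consequently $\|f(x^{k+2})\|\le(1+2\kappa\Lambda)M_k$. The same holds for the second run, so

$$M_{k+1}\le\Lambda^2M_k. \tag{3.5}$$

This gives the first assertion.

Put $\xi_k=\|x^k-\tilde x^k\|$ and $E_k=\xi_k+M_k\ell_k$. These quantities are symmetric in the two runs, so for a given $k$ we may assume $\tilde s_k\le s_k$. By (3.4),

$$x^{k+1}=(I+\tilde s_kA)^{-1}\Big(x^k-\lambda f(x^k)+\big(1-\tfrac{\tilde s_k}{s_k}\big)\big(d^k+\lambda f(x^k)\big)\Big).$$

Here $1-\tilde s_k/s_k\le\ell_k$ and $\|d^k+\lambda f(x^k)\|\le3M_k$. Nonexpansiveness yields

$$\xi_{k+1}\le2\xi_k+3M_k\ell_k\le3E_k .$$

The two arguments of $\gamma$ in Step 2 therefore differ by at most $3\kappa E_k$ in the norm $m$. By (3.2),

$$M_k\ell_{k+1}\le E_k+3\kappa\Lambda^3E_k\le\tfrac12\Lambda^4E_k .$$

Using (3.5) and $\|f(x^{k+1})\|\le M_k$, we see that both $E_{k+1}$ and $\xi_{k+1}+\|f(x^{k+1})\|\ell_{k+1}$ are at most $\Lambda^6E_k$. Since $E_0=M_0\ell_0$, the proof is complete. $\square$

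## 4 Convergence of the bisection algorithm

Algorithm 1 will be run for a number of steps that depends only on $\kappa$. High accuracy is then obtained by a local correction, which we describe first.

**Definition 4.1** A pair $(p,\tau)\in H\times[\frac12,2]$ is *admissible* if $u=f(p)\ne0$ and some $b\in Bp$ satisfies $\|\tau u+b\|\le\|u\|/(224\kappa^2)$.

For such a pair, let $\hat u=u/\|u\|$, and let $Q$ be the orthogonal projection onto $u^\perp$. For $z=(x,w)\in H\times\mathbb R$, set

$$a=\langle\hat u,x-p\rangle,\qquad Y(z)=x+\Big(\frac w{2\kappa}-a\Big)\hat u,\qquad\pi(z)=\tau\|u\|+a+2\kappa w,$$

$$G(z)=\big(Qf(Y(z))+\pi(z)\hat u,\ \ w-2\kappa a\big),\qquad\mathcal Bz=Bx\times\{0\},\qquad\nu(z)=\pi(z)-\langle\hat u,f(x)\rangle .$$

At a zero of $G+\mathcal B$ we have $Y(z)=x$, and hence $0\in f(x)+Bx+\nu(z)\hat u$. Thus the number $\nu(z)$ is the only remaining error in (1.1).

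Let $z^0=(p,0)$ and $\delta=\|u\|/(7\kappa^2)$, and let $U$ be the closed ball with center $z^0$ and radius $\delta$. The *correction of $(p,\tau)$* runs (2.2) from $z^0$ with $L'=4\kappa$ until $\|v^j\|\le\varepsilon/(64\kappa)$. It returns the first component $\bar x$ of $y^j$ and the number $\bar\nu=\nu(y^j)$.

**Lemma 4.1** *Let $(p,\tau)$ be admissible.*

(a) *The mappings $G$ and $\nu$ are $4\kappa$-Lipschitz continuous, and $G$ is $\frac14$-strongly monotone on $U$. The sum $G+\mathcal B$ has a unique zero $z^*$ in $U$, and $\|z^*-z^0\|\le\delta/4$.*

(b) *The correction ends after $O(\kappa\ln(2+\kappa\|u\|/\varepsilon))$ iterations. With $\nu^*=\nu(z^*)$,*

$$\operatorname{res}(\bar x)\le|\bar\nu|+\frac\varepsilon4,\qquad|\bar\nu-\nu^*|\le\frac\varepsilon4,\qquad\big|\bar\nu-(\tau-1)\|u\|\big|\le\frac5{14}\|u\|. \tag{4.1}$$

*Proof* (a) Since $Y(z)=p+Q(x-p)+w\hat u/(2\kappa)$, the mapping $Y$ is nonexpansive. Both Lipschitz constants are therefore at most $\kappa+1+2\kappa\le4\kappa$.

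Take $z=(x,w)$ and $z'=(x',w')$ in $U$, and put $h=Q(x'-x)$ and $Y'=Y(z')$. Then $\|f(Y')-u\|\le\|u\|/(7\kappa)$. As $h\perp u$,

$$\|f(Y')\|\ge\tfrac67\|u\|,\qquad|\langle f(Y'),h\rangle|\le\frac{\|u\|\|h\|}{7\kappa}.$$

Lemma 2.4(b) gives $\langle f(Y')-f(Y'-h),h\rangle\ge\frac12\|h\|^2$. Also, $\|Y'-h-Y(z)\|=|w'-w|/(2\kappa)$. The terms $2\kappa w\hat u$ and $-2\kappa a$ cancel in the inner product, so

$$\langle G(z')-G(z),z'-z\rangle\ge\tfrac12\|h\|^2-\tfrac12|w'-w|\|h\|+(a'-a)^2+(w'-w)^2\ge\tfrac14\|z'-z\|^2 .$$

Let $\theta=1/(64\kappa^2)$ and $\Phi=(I+\theta\mathcal B)^{-1}(I-\theta G)$. On $U$, the mapping $\Phi$ has Lipschitz constant $\sqrt{1-\theta/4}\le1-\theta/8$. Since $G(z^0)=(\tau u,0)$, admissibility gives $\|\Phi(z^0)-z^0\|\le\theta\delta/32$. Hence $\Phi$ maps the ball of radius $\delta/4$ about $z^0$ into itself. Banach's theorem provides $z^*$, and strong monotonicity gives uniqueness in $U$.

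(b) Lemma 2.3 applies with $c=\frac14$. It gives $\|y^j-z^0\|\le\frac58\delta$ and

$$\|v^j\|\le16\kappa\|z^j-z^*\|\le\|u\|\Big(1-\frac1{48\kappa}\Big)^{j/2},$$

which bounds the number of iterations.

Since $\nu(z^0)=(\tau-1)\|u\|$ and $4\kappa\cdot\frac58\delta\le\frac5{14}\|u\|$, the third inequality in (4.1) holds. Strong monotonicity gives $\|y^j-z^*\|\le4\|v^j\|$, which proves the second.

Finally, write $v^j=(v_1,v_2)$. For some $\bar b\in B\bar x$,

$$f(\bar x)+\bar b=v_1+Q\big(f(\bar x)-f(Y(y^j))\big)-\bar\nu\hat u,\qquad\|Y(y^j)-\bar x\|=\frac{|v_2|}{2\kappa}.$$

Thus $\operatorname{res}(\bar x)\le|\bar\nu|+\frac32\|v^j\|$, and the first inequality follows. $\square$

**Lemma 4.2** *Let $(p,\tau)$ and $(\tilde p,\tilde\tau)$ be admissible, and mark the objects of the second pair with a tilde. If*

$$\Delta:=\|p-\tilde p\|+\|u\|\,|\tau-\tilde\tau|\le\delta/4,$$

*then $|\nu^*-\tilde\nu^*|\le408\kappa^2\Delta$.*

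*Proof* We have $\|\tilde u\|\le2\|u\|$. Hence $\|\tilde z^*-z^0\|\le\delta/2+\Delta$, and $\tilde z^*\in U$. By (2.3),

$$\|\hat u-\hat{\tilde u}\|\le2\kappa\Delta/\|u\|,\qquad\|Q-\tilde Q\|\le4\kappa\Delta/\|u\|.$$

At any point $z=(x,w)\in U$ we have $\|x-p\|\le\delta$ and $|w|\le\delta$. It follows that $\|f(x)\|$ and $\|f(Y)\|$ are at most $2\|u\|$, that $|\pi|\le3\|u\|$, and that

$$|a-\tilde a|\le2\Delta,\qquad\|Y-\tilde Y\|\le3\Delta,\qquad|\pi-\tilde\pi|\le4\kappa\Delta .$$

Therefore $|\nu(z)-\tilde\nu(z)|\le8\kappa\Delta$, and

$$\begin{aligned}\|G(z)-\tilde G(z)\|&\le\|Q-\tilde Q\|\|f(Y)\|+\kappa\|Y-\tilde Y\|+|\pi|\|\hat u-\hat{\tilde u}\|+|\pi-\tilde\pi|+2\kappa|a-\tilde a|\\&\le25\kappa\Delta .\end{aligned}$$

The monotonicity of $\mathcal B$ and Lemma 4.1(a) give

$$\|z^*-\tilde z^*\|\le4\|G(\tilde z^*)-\tilde G(\tilde z^*)\|\le100\kappa\Delta .$$

Hence $|\nu^*-\tilde\nu^*|\le400\kappa^2\Delta+8\kappa\Delta$. $\square$

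Now put

$$T=\big\lceil128\kappa^2\ln(2/\eta^2)\big\rceil,\qquad W=\Lambda^{T+1}.$$

Then $(1-\lambda/2)^{T/2}\le\eta^2/2$, $W\ge1/\eta$, and $\ln W=O(\kappa^2\ln^2(2\kappa))$.

---

**Algorithm 2** Bisection on the initial weight

**Initialization:** Run (2.2) with $G=f$, $\mathcal B=0$ and $L'=\kappa$ from $x^{\rm in}$. Let $x^0$ be the first iterate $z^j$ with $\|f(z^j)\|\le\varepsilon/(4\kappa W)$. Put $\rho=\|x^0-J_1x^0\|$. If $\rho\le\varepsilon/(4\kappa)$, return $J_1x^0$. Otherwise set $t_-=-\ln W$ and $t_+=\ln W$.

**Iterative Steps:**

**Step 1.** Let $t=(t_-+t_+)/2$. Perform $T$ iterations of Algorithm 1 from $x^0$ with $\tau_0=\exp t$. Put $p=J_\eta x^T$ and $\tau=\tau_T$.

**Step 2.** If $\tau<\frac12$, call $t$ *low*. If $\tau>2$, call $t$ *high*.

**Step 3.** If $\frac12\le\tau\le2$, compute the correction $(\bar x,\bar\nu)$ of $(p,\tau)$. If $|\bar\nu|\le\frac34\varepsilon$, return $\bar x$. Otherwise call $t$ *low* when $\bar\nu<0$ and *high* when $\bar\nu>0$.

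**Step 4.** Replace $t_-$ by $t$ if $t$ is low, and replace $t_+$ by $t$ if $t$ is high. Repeat from Step 1.

---

The next lemma shows that Step 3 is well defined.

**Lemma 4.3** *Suppose that the initialization does not return a point, and let $|t|\le\ln W$. Then the run in Step 1 satisfies $m(f(x^1),d^0)\le W^2\rho$. If $\tau\le2$, then $u=f(p)$ satisfies*

$$\rho/5\le\|u\|\le2\|f(x^T)\|\le2W^4\rho. \tag{4.2}$$

*If $\frac12\le\tau\le2$, then $(p,\tau)$ is admissible.*

*Proof* The initialization gives $\|f(x^0)\|\le\rho/W\le\eta\rho$. Put $p_0=J_1x^0$ and $b_0=x^0-p_0\in Bp_0$. Since $A(p_0+\eta b_0)=b_0$,

$$\|Ax^0\|\le\rho+(1-\eta)\rho/\eta=\rho/\eta .$$

Thus $\|r^0\|\le2\rho/\eta$. Theorem 3.1 gives $\|r^T\|\le\eta\rho$ and $\|d^0\|\le2\lambda W\rho/\eta$. In particular,

$$m(f(x^1),d^0)\le\|f(x^0)\|+\kappa\|d^0\|\le W^2\rho .$$

Lemma 3.2, applied to two identical runs, yields $\|f(x^T)\|\le W^4\rho$.

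Now let $\tau\le2$. Put $b=Ax^T\in Bp$ and $g=\|\tau u+b\|$. Since $x^T=p+\eta b$, we have $g\le\eta\rho+2\kappa\eta\|b\|$. Together with $\|b\|\le2\|u\|+g$, this gives

$$g\le2\eta\rho+8\kappa\eta\|u\|.$$

From $p=J_1(p+b)$ and (2.1),

$$\rho\le2\|x^0-p\|+\|b\|\le2\eta\rho+4\|u\|+g .$$

As $\kappa\eta\le1/4096$, the last two inequalities imply $\rho\le5\|u\|$. Hence

$$g\le18\kappa\eta\|u\|\le\|u\|/(224\kappa^2).$$

Finally, $\|f(x^T)-u\|\le\kappa\eta\|b\|\le\|u\|/2$. This proves (4.2) and admissibility. $\square$

**Theorem 4.1** *Under C1–C3, Algorithm 2 returns an $\varepsilon$-solution of (1.1) after*

$$O(\kappa\mathcal L^2),\qquad\mathcal L=\ln(R/\varepsilon)+\kappa^2\ln^2(2\kappa),$$

*evaluations of $f$ and of resolvents of $B$.*

*Proof* By (2.1) and Lemma 2.3, the initialization takes $O(\kappa\mathcal L)$ evaluations, and $\|x^0-x^{\rm in}\|\le2R$. Since $I-J_1$ is nonexpansive and $\|x^{\rm in}-J_1x^{\rm in}\|\le R$, we get $\rho\le3R$.

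If the initialization returns a point, then

$$\operatorname{res}(J_1x^0)\le\|f(x^0)\|+(\kappa+1)\rho\le\varepsilon .$$

A point returned in Step 3 is an $\varepsilon$-solution by (4.1). By Lemma 4.1(b) and (4.2), one pass through Steps 1–4 takes $O(T+\kappa\mathcal L)=O(\kappa\mathcal L)$ evaluations. It remains to bound the number of passes.

The weight changes by at most a factor $\Lambda$ in each iteration. Thus $t=-\ln W$ gives $\tau\le1/\Lambda<\frac12$, and $t=\ln W$ gives $\tau\ge\Lambda>2$. Consequently $t_-$ is always low and $t_+$ is always high.

Put $D=W^8\rho\,(t_+-t_-)$. Each pass halves $D$. If the algorithm has not stopped, then after $O(\mathcal L)$ passes

$$D\le\frac{\min\{\rho,\varepsilon\}}{2000\kappa^2}. \tag{4.3}$$

We show that (4.3) is impossible.

Let $(p,\tau)$ come from $t_-$ and $(\tilde p,\tilde\tau)$ from $t_+$. Then $\tau\le2$ and $\tilde\tau\ge\frac12$. Lemmas 3.2 and 4.3 give

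$$\|p-\tilde p\|+\tfrac12\|u\|\,|\ln(\tau/\tilde\tau)|\le D,\qquad\|u\|\ge\rho/5. \tag{4.4}$$

In particular, $|\ln(\tau/\tilde\tau)|\le1/200$.

*Case 1: $\tau<\frac12$.* Then $\frac12\le\tilde\tau\le\frac35$. By the third inequality in (4.1), the correction for $t_+$ returns a negative number. This is impossible, since $t_+$ is high.

*Case 2: $\tilde\tau>2$.* Then $\frac75\le\tau\le2$. The correction for $t_-$ returns a positive number, which is again impossible.

*Case 3: $\tau,\tilde\tau\in[\frac12,2]$.* Both pairs are admissible. Step 3 and the second inequality in (4.1) give $\nu^*<-\varepsilon/2$ and $\tilde\nu^*>\varepsilon/2$. On the other hand, $|\tau-\tilde\tau|\le2|\ln(\tau/\tilde\tau)|$, so (4.3) and (4.4) give $\Delta\le4D\le\delta/4$. By Lemma 4.2,

$$|\nu^*-\tilde\nu^*|\le1632\kappa^2D<\varepsilon,$$

a contradiction. $\square$

We have not assumed that (1.1) is solvable. Solvability and convergence in norm are consequences of Theorem 4.1.

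**Theorem 4.2** *Under C1 and C2, the solution set $S$ of (1.1) is nonempty and compact. If $\operatorname{res}(x_j)\to0$, then $\operatorname{dist}(x_j,S)\to0$.*

*Proof* Theorem 4.1, started at any point of $\operatorname{dom}B$, provides a sequence with $\operatorname{res}(x_j)\to0$. It suffices to show that every such sequence has a subsequence converging strongly to a point of $S$.

Choose $b_j\in Bx_j$ with $v_j=f(x_j)+b_j\to0$, and fix a pair $b\in Bp$. Monotonicity and (2.1) give

$$\|x_j-\hat x\|^2-\kappa\|x_j-\hat x\|\|p-\hat x\|\le\langle f(x_j),x_j-p\rangle\le\|v_j-b\|\|x_j-p\|.$$

Hence $\{x_j\}$ is bounded. Along a subsequence, $x_j\rightharpoonup x$, $f(x_j)\rightharpoonup u$, and $\langle f(x_j),x_j\rangle\to c$. The monotonicity of $B$ gives

$$\langle f(x_i)-f(x_j),x_i-x_j\rangle\le\langle v_i-v_j,x_i-x_j\rangle .$$

Letting $i\to\infty$ and then $j\to\infty$, we obtain $c\le\langle u,x\rangle$. Therefore

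$$\lim_j\,\langle f(x_j)-f(x),x_j-x\rangle\le0 .$$

Suppose that $\|x_j-x\|\ge\theta>0$ along a further subsequence. Since $\langle f(x),x-x_j\rangle\to0$, Lemma 2.4(a) would make this limit at least $\theta^2/2$. Thus $x_j\to x$, and $x\in S$ because the graph of $B$ is closed. $\square$

**Remark 4.1** Algorithm 2 uses $\sigma$ and $L$, but not $R$. It is analyzed in exact arithmetic and calls resolvents with widely varying parameters. Its constants have not been tuned for numerical use.

## 5 Optimality of the convergence rate

We now drop the normalization $\sigma=1$. Let $H=\mathbb R\times H'$, write $x=(s,t)$, and put $e_1=(1,0)$. All problems in this section have the form

$$f=F+Ke_1,\qquad B\equiv-Ke_1,$$

so that $\operatorname{res}(x)=\|F(x)\|$. We write $r_+=\max\{r,0\}$ and use the cutoff $\zeta(x)=\min\{1,(3-\|x\|)_+\}$.

**Lemma 5.1** *Let $F=F_0+E$, where $F_0$ is linear and $1$-strongly monotone, and $E(x)=0$ for $\|x\|\ge3$. Let $F$ and $E$ be $L_0$-Lipschitz continuous, with $L_0\ge1$. Suppose that, for some $\theta\in(0,1]$,*

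$$\langle F(x+d)-F(x),d\rangle\ge\theta\|d\|^2\qquad\forall x\in H,\ d\perp e_1 .$$

*Then $f=F+Ke_1$, with $K=150L_0^3/\theta$, is $\frac\theta2$-strongly pseudomonotone on $H$.*

*Proof* Note that $\|E\|\le3L_0$ everywhere. Let $d=y-x$ and $d_1=\langle d,e_1\rangle$. Splitting $d$ as in the proof of Lemma 2.4(b) gives

$$\langle F(y)-F(x),d\rangle\ge\theta\|d\|^2-3L_0|d_1|\|d\| .$$

Thus $\langle f(y)-f(x),d\rangle\ge\frac\theta2\|d\|^2$ if $|d_1|\le\theta\|d\|/(6L_0)$. The strong monotonicity of $F_0$ gives the same inequality if $\|d\|\ge12L_0$, or if both $\|x\|\ge3$ and $\|y\|\ge3$. In these cases the required implication holds.

In the remaining case $\|x\|,\|y\|\le15L_0$. Hence $\|F(x)\|,\|F(y)\|\le18L_0^2$, while $K|d_1|>25L_0^2\|d\|$. If $d_1<0$, then $\langle f(x),d\rangle<0$. If $d_1>0$, then $\langle f(y),d\rangle\ge7L_0^2\|d\|\ge\frac12\|d\|^2$. $\square$

**Example 5.1** On $\mathbb R^2$, let

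$$F(s,t)=\big(s+4t-4s\,\zeta(s,t),\ \ t-4s\big).$$

Lemma 5.1 applies with $F_0(s,t)=(s+4t,\,t-4s)$ and $\theta=1$. The only solution is $0$. Near $0$ we have $F(x)=Mx$, where

$$M=\begin{pmatrix}-3&4\\-4&1\end{pmatrix}$$

has eigenvalues $-1\pm2\sqrt3\,i$. Near $0$, Tseng's method (1.2) multiplies by $I-\mu M+\mu^2M^2$. Both eigenvalues of this matrix have squared modulus

$$1+\mu(2-9\mu+26\mu^2)+169\mu^4>1 .$$

So, for every constant step size $\mu>0$, the iterates cannot converge to the solution unless they hit it exactly. The same is true for the step size rule of [12], whose steps are eventually constant.

For small multiples $x$ of $(4,3)$ we have $\langle F(x),x\rangle=-\frac3{13}\|F(x)\|^2$, whereas $L\ge5$. Hence the weak Minty inequality $\langle F(x),x\rangle\ge-\varrho\|F(x)\|^2$ fails for every $\varrho\in[0,1/L]$.

The lower bound places an independent fixed point problem behind each comparison of a binary search. Let $X$ be a Hilbert space. We call $(q,h,m,\delta)$ *hard in $X$* if an adversary can answer any $m$ successive queries $t^1,\dots,t^m\in X$ by the values of a mapping $S:X\to X$ such that

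$$S\text{ is }q\text{-Lipschitz continuous},\qquad\sup\|S\|\le h,\qquad\|t^j-S(t^j)\|\ge\delta\quad(j\le m).$$

**Lemma 5.2** *Let $h>0$ and $m\ge1$.*

(a) *The tuple $(\frac12,h,m,4^{-m}h)$ is hard in $\mathbb R$.*

(b) *For $\frac12\le q<1$, the tuple $(q,h,m,\frac12(1-q)^2q^mh)$ is hard in $\ell_2$.*

*Proof* (a) The adversary keeps an interval $(c-w,c+w)$. Outside it, $S$ is already defined, and $S=c$ at its endpoints. Initially $c=0$, $w=h$, and $S=0$ outside the interval.

Given a query, the adversary takes $w'=w/4$ and $c'=c\pm w/4$, with the sign chosen so that the new open interval misses the query. It sets $S=c'$ at the new endpoints and interpolates linearly on the two gaps. The gaps have lengths $w/2$ and $w$, so the slopes have modulus at most $\frac12$. After $m$ queries it makes $S$ constant on the last interval.

Then $|S|\le h$. The function $t-S(t)$ is increasing and equals $\pm4^{-j}h$ at the endpoints of the $j$th new interval. This proves (a).

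(b) Let $P$ be the projection onto the ball of radius $h$ about $0$, and let $c=(1-q)h/2$. For orthonormal vectors $v_1,\dots,v_m$, put

$$S(t)=cv_1+q\sum_{i=1}^{m-1}\langle v_i,Pt\rangle v_{i+1}.$$

This mapping is $q$-Lipschitz continuous, and $\|S\|\le h-c$. On receiving $t^j$, the adversary chooses $v_j$ orthogonal to $t^1,\dots,t^j$ and to the earlier $v_i$. Then $S(t^j)$ depends only on $v_1,\dots,v_j$, and every query is orthogonal to $v_m$.

If a query $t$ has $\|t\|>h$, then $\|t-S(t)\|\ge c$. Otherwise, with $v=\sum_{i=1}^mq^{m-i}v_i$,

$$\langle t-S(t),v\rangle=\langle t,v_m\rangle-cq^{m-1}=-cq^{m-1}.$$

Since $\|v\|\le1/(1-q)$, assertion (b) follows. $\square$

A *deterministic method* chooses each query, and its output, as an arbitrary function of the earlier answers. It may know $\sigma$, $L$, $R$, $\varepsilon$ and all of $B$.

**Theorem 5.1** *There are absolute constants $\kappa_0,c_0,c_1>0$ with the following property. Let $\kappa=L/\sigma\ge\kappa_0$ and $R/\varepsilon\ge\kappa^{c_1}$. Suppose that a deterministic method returns an $\varepsilon$-solution of every problem that satisfies C1–C3 with $x^{\rm in}=0$ and constant $B$. Then, on some such problem, the number of evaluations of $f$ is at least*

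$$c_0\,\kappa\ln^2(R/\varepsilon)\quad\text{if }H=\ell_2,\qquad\qquad c_0\ln^2(R/\varepsilon)\quad\text{if }H=\mathbb R^3 .$$

*Proof* Let $n\ge4$, $N=2^n$ and $h=1/N$. Let $(q,h,m,\delta)$ be hard in $X$, with $\delta\le h\le(1-q)/4$. We work in $H=\mathbb R\times X\times X$ and write $x=(s,t)$ with $t=(t_0,t_1)$.

*Step 1: the problems.* For $i=0,\dots,N$, put

$$\chi_i(s)=\min\{1,(2-2|s-ih|/h)_+\},$$

and let $S_i:X\to X$ be $q$-Lipschitz continuous with $\|S_i\|\le h$. At any $s$, at most one $\chi_i$ of each parity is nonzero. At any $s\in[0,1]$, some $\chi_i$ equals $1$.

Choose $i^*\in\{1,\dots,N\}$. Let $b(s)$ equal $-1$ for $s\le(i^*-1)h$, equal $1$ for $s\ge i^*h$, and be affine in between. Define

$$V_j(x)=\sum_{i\equiv j\ (\mathrm{mod}\ 2)}\chi_i(s)S_i(t_j),\qquad\psi(x)=t-\zeta(x)\big(V_0(x),V_1(x)\big),$$

$$F(x)=\Big((1-\zeta(x))\,s+\zeta(x)\,b(s)\,\big(\delta-\|\psi(x)\|\big)_+,\ \ \psi(x)\Big).$$

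The mapping $V=(V_0,V_1)$ is bounded by $2h$. It is $q$-Lipschitz in $t$ and $3$-Lipschitz in $s$. The function $b$ is $2/h$-Lipschitz, and it is multiplied by a factor of size at most $\delta\le h$. Hence $F$ and $E=F-I$ have an absolute Lipschitz constant $L_0\ge1$. Also, $E(x)=0$ for $\|x\|\ge3$.

Since $\zeta V$ is $(q+2h)$-Lipschitz in $t$, Lemma 5.1 applies with $\theta=(1-q)/2$. The resulting mapping $f$ has modulus $(1-q)/4$ and Lipschitz constant $L_0$. Both $\|f(0)\|$ and $\|B0\|$ are at most

$$R_0=2K=600L_0^3/(1-q).$$

The operator $B$ is the same for all these problems.

*Step 2: an approximate solution determines $i^*$.* Suppose that $\|F(x)\|\le\delta/4$. Then $\|t\|\le1$ and $(\delta-\|\psi(x)\|)_+\ge3\delta/4$.

If $|s|>1$, then $b(s)=\operatorname{sign}s$, so the first component of $F(x)$ has modulus at least $3\delta/4$. This is impossible. Hence $|s|\le1$ and $\zeta(x)=1$, which forces $|b(s)|<1$. Therefore

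$$(i^*-1)h<s<i^*h. \tag{5.1}$$

*Step 3: the adversary.* We run a separate copy of the adversary for each $S_i$. We also keep an integer interval $\mathcal I$ of candidates for $i^*$, initially $\{1,\dots,N\}$.

For a query $x$, the point $t_{i\bmod2}$ is passed to copy $i$ whenever $\chi_i(s)>0$. At most two copies are involved. When copy $i$ has answered $m$ queries, we fix $S_i$ and call the index $i$ *open*. At that moment we replace $\mathcal I$ by the larger of

$$\mathcal I\cap(-\infty,i-1]\qquad\text{and}\qquad\mathcal I\cap[i+2,\infty).$$

This fixes $b$ on $[(i-1)h,(i+1)h]$. It decreases $|\mathcal I|+2$ by at most a factor of two.

We check that the answer $F(x)$ does not depend on $i^*\in\mathcal I$. If $s\notin(0,1)$, then $b(s)$ is known. Otherwise take $i$ with $\chi_i(s)=1$. If $i$ is open, then $b(s)$ is again known.

If $i$ is not open, then $\|\psi(x)\|\ge\delta$. For $\zeta(x)=1$ this follows from hardness. For $\zeta(x)<1$ it follows from $\|t\|>\sqrt3$. So the term containing $b$ vanishes.

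Suppose that the method stops after at most $m(n-2)/2$ queries. Then at most $n-2$ indices are open, so

$$|\mathcal I|+2\ge(N+2)/2^{n-2}>4 .$$

Complete the unfinished copies with arbitrary queries. At least two values of $i^*$ are consistent with all the answers. By (5.1), the output cannot be a $\delta/4$-solution for both. Thus more than $m(n-2)/2\ge mn/4$ queries are necessary.

*Step 4: the parameters.* Take $\kappa_0\ge8L_0$ and $n=\lfloor\frac16\ln(R/\varepsilon)\rfloor$.

- For $H=\mathbb R^3$, use Lemma 5.2(a) with $m=n$. Then $\delta=8^{-n}$.
- For $H=\ell_2$, use Lemma 5.2(b) with $1-q=4L_0/\kappa$ and $m=\lceil n/(1-q)\rceil$. Then $q^m\ge e^{-2n-1}$.

In both cases the ratio of the Lipschitz constant to the modulus is at most $\kappa$, and

$$4R_0/\delta=O(\kappa^3e^{3n})=O\big(\kappa^3\sqrt{R/\varepsilon}\big).$$

If $c_1$ is large enough, we therefore have $n\ge4$, $h\le(1-q)/4$, and $4R_0/\delta\le R/\varepsilon$.

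Finally, replace $f(x)$ by $(R/R_0)f(cx)$ and $B$ by $(R/R_0)B$, where $c>0$ is chosen to make the modulus equal to $\sigma$. Conditions C1–C3 then hold. If $x$ is an $\varepsilon$-solution of the new problem, then $cx$ is a $\delta/4$-solution of the original one. The bound $mn/4$ gives both assertions. $\square$

Enlarging $\kappa_0$ if necessary and combining Theorems 4.1 and 5.1, we obtain the answer to Question 2.

**Corollary 5.1** *Let $H=\ell_2$, $\kappa\ge\kappa_0$ and $\ln(R/\varepsilon)\ge\kappa^2\ln^2(2\kappa)$. Over all problems satisfying C1–C3, the least worst-case number of evaluations with which a deterministic method finds an $\varepsilon$-solution is*

$$\Theta\big(\kappa\ln^2(R/\varepsilon)\big).$$

*Algorithm 2 attains this order.*

**Remark 5.1** Theorem 5.1 concerns bounds that are uniform over the class, so it does not exclude linear convergence on an individual problem. We have not determined the optimal dependence on $\kappa$ at moderate accuracy, or the complexity of randomized methods.
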